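# Approximate Sparsity Need Not Survive Sparsification: A Tight Worst-Case Bound for Linear Methods with Unbiased Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased sparsification can send a $(\rho,s)$-approximately sparse gradient using about $s$ coordinates instead of $d$. We show that this saving need not carry over to a whole optimization run. We construct convex quadratics on which every gradient met by an unsparsified first-order method is $(\rho,s)$-approximately sparse, and on which accelerated gradient descent reaches error $\delta=1/(800s^2)$ in $O(s)$ rounds. Suppose $\log(d/\rho^2)\le s\le cd/\log d$. Then every method that combines sparsified gradients linearly, with coefficients and message budgets fixed in advance, needs $\Omega(ds)$ coordinates to reach expected error $\delta$, however its sampling probabilities depend on the data. Dense transmission matches this bound. The bound extends to correlated sampling and to quantizers with fixed codebooks, provided each message has size at most a small constant times $d$.

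## 1 Introduction

Distributed training often spends much of its time transmitting gradients. Wangni, Wang, Liu and Zhang [1] proposed to keep coordinate $i$ of a gradient $g$ with a probability $p_i$ that depends on $|g_i|$, and to divide it by $p_i$ if it is kept. For a $(\rho,s)$-approximately sparse gradient, they showed that $(1+\rho)s$ coordinates suffice in expectation, while the second moment grows by a factor of at most $1+\rho$. This suggests that total communication drops by a factor of about $d/s$.

That guarantee concerns one vector. During a run, the noise in one message moves the iterate and so changes the next gradient. We ask how much can be saved when approximate sparsity is a property of the *problem*, in the sense that every unsparsified run exhibits it.

For linear methods with unbiased messages, the worst-case saving is only a constant factor. By a linear method we mean one whose coefficients and message budgets are nonrandom, such as gradient descent, momentum or Nesterov's method with a prescribed schedule. For even $s$, $\rho\in(0,1]$ and $d\ge Cs\log d$, we construct a quadratic of the above kind on which such a method needs
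$$\Omega\big(sd\,(\rho^2/d)^{4/s}\big)$$
coordinates to reach expected error $1/(800s^2)$ (Theorem 6). The sampling probabilities may depend on the gradient, the history and the Hessian. For $s\ge\log(d/\rho^2)$ the bound is $\Omega(sd)$, which is the cost of not sparsifying at all.

The key idea is that the Hessian turns sparse noise into dense gradients, and dense gradients can only be sparsified with still more noise. We define a signal-to-noise ratio over everything the method can compute, and show that it grows by at most a constant factor per $d$ transmitted coordinates.

Two further results show what the example depends on. A biased rule solves the same problems at a cost independent of $d$. If instead a convex quadratic has approximately sparse gradients at *every* point, then fixed probabilities achieve the guarantee of [1] up to a factor of two (Proposition 7).

## 2 Related works

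The best unbiased sparsification of a single vector is studied in [1, 3, 4], and bit–variance tradeoffs for a single vector in [2, 5]. These results do not describe which vectors a run will produce.

The closest lower bounds for whole runs are those of Huang et al. [6] and He, Huang and Yuan [7]; see also Tyurin [8]. They cover more algorithms than we do, but they fix the compressor to be data-independent random sparsification. Their hard functions are chains on which progress requires one particular coordinate, which random selection usually misses. A rule that inspects the gradient can send that coordinate every time. In our bound the algorithm designer chooses the sparsifier.

Arjevani and Shamir [9] proved lower bounds for linear coordinate methods whose choice of coordinates is oblivious. Stich, Raj and Jaggi [10] gave a function on which steepest coordinate descent is no faster than uniform sampling. Information-theoretic bounds are known for quantized stochastic optimization [11] and for arbitrary protocols on quadratics [12]. They do not give the product of the dimension and the accelerated iteration count. We know of no earlier bound of that form against data-dependent unbiased sparsifiers, even without the requirement that exact gradients be approximately sparse.

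The amplification of sampling noise by a matrix of large $\ell_1$ operator norm is known in quantum Monte Carlo as the sign problem [13]. Weare and Webber [14] obtain dimension-free guarantees for a sparsified linear solver under an $\ell_1$ contraction condition. Our construction combines Nesterov's tridiagonal quadratic [15] with Kashin's subspaces of flat vectors [16], obtained through Gordon's theorem [17].

## 3 Algorithms

We minimize $f(w)=\frac12w^\top Hw-b^\top w$ over $\mathbb R^d$, where $0\preceq H\preceq I$, starting from the origin. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and set $c_0=10^{-6}$. Constants are not optimized.

**Definition 1** ([1]). *A vector $g$ is $(\rho,s)$-approximately sparse if some set $S$ of $s$ coordinates satisfies $\|g_{S^c}\|_1\le\rho\|g_S\|_1$.*

### 3.1 Mathematical formulation

A run consists of square-integrable random messages $m_1,\dots,m_T\in\mathbb R^d$. Let $\mathcal F_t$ denote the history through message $t$. Let $V_t$ be the set of linear combinations of $m_1,\dots,m_t$ with *nonrandom* coefficients, with $V_0=\{0\}$.

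**Definition 2.** *A linear method chooses, for each $t$, a nonrandom scalar $\beta_t$ and elements $x_t,h_t\in V_{t-1}$, with $\|h_t\|_0\le c_0d$ almost surely. Its messages satisfy*
$$\mathbb E[m_t\mid\mathcal F_{t-1}]=g_t-h_t,\qquad g_t=Hx_t-\beta_tb,$$
*and its output is some $\hat w\in V_T$. Message $t$ has a nonrandom budget $k_t>0$, and the cost of the method is $K=\sum_tk_t$.*

Thus $g_t$ can be any fixed combination of gradients at points formed from earlier messages. This includes the gradient differences used in variance reduction. The shift $h_t$ is zero in [1]. Coefficients and budgets may be tuned with full knowledge of $H$ and $b$. Several workers who hold the same $f$ and sparsify independently are covered by listing their messages in sequence.

We call $\xi_t=m_t+h_t-g_t$ the noise of message $t$. It has conditional mean zero.

### 3.2 Sparsification and coding strategies

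A method uses one of the following three strategies throughout its run.

**(A) Independent sampling.** Given $\mathcal F_{t-1}$, the coordinates of $m_t$ are independent and $\mathbb E[\|m_t\|_0\mid\mathcal F_{t-1}]\le k_t$. This includes the sparsifier $Z_ig_i/p_i$ of [1], with independent $Z_i\sim\mathrm{Bernoulli}(p_i)$, for every rule that satisfies $\sum_ip_i\le k_t$. Exact dense messages are allowed.

**(B) Correlated sampling.** The coordinates may be arbitrarily dependent. We require $\mathbb E[\|m_t\|_0\mid\mathcal F_{t-1}]\le k_t\le c_0d$, and $\|m_t\|_0\le c_0d$ almost surely.

**(C) Quantization.** A *codebook of size $k\ge1$* is a union of at most $e^k$ subspaces of dimension at most $k$. A decoder that reads $k$ bits and $k$ real numbers, and is linear in the real numbers, has its outputs in such a set. A library of at most $e^{c_0d}$ codebooks, each of size at most $c_0d$, is fixed before $f$ is chosen. We require that $h_t=0$ and that $m_t$ lie in a prescribed codebook of size $k_t$ from the library. The encoder is unrestricted.

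A message is *light* if $k_t\le c_0d$, and *heavy* otherwise. Heavy messages occur only in (A).

### 3.3 The hard problem

Let $s\ge2$ be even, let $\rho\in(0,1]$, and assume $d\ge Cs\log d$ for a large absolute constant $C$. Call the first $s$ coordinates the head and the other $D=d-s\ge d/2$ the tail. We identify $\mathbb R^D$ with the tail. Put
$$\chi_\ell=\cos\frac{(2\ell-1)\pi}{2s},\qquad \ell=1,\dots,s.$$

We use an isometry $J:\mathbb R^s\to\mathbb R^D$ and subspaces $F_1,\dots,F_s\subset\mathbb R^D$ of dimension $n=\lfloor D/(2s)\rfloor$, all orthogonal to each other and to $J\mathbb R^s$. Let $\Pi_\ell$ be the projection onto $F_\ell$, and write
$$\Pi=\sum_\ell\Pi_\ell,\qquad \Pi_\pm=\sum_{\ell:\ \pm\chi_\ell\ge1/2}\Pi_\ell,\qquad G=J\mathbb R^s\oplus F_1\oplus\dots\oplus F_s.$$
The *tail* of a codebook is its projection onto the tail coordinates. Its *hull* $\mathcal K$ is the convex hull of the vectors of norm at most one in that tail.

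**Lemma 3.** *For any library as in (C), these objects can be chosen so that the following hold.*

1. *Every $y\in G$ satisfies $\|y\|_1\ge\sqrt D\|y\|/200$.*
2. *$\|\Pi_\ell e_i\|^2\ge1/(8s)$ for every $\ell$ and every tail coordinate $i$.*
3. *$\|\Pi_\pm y\|\ge\|y\|/30$ if $y\in\mathbb R^D$ has at most $2c_0d$ nonzero entries, or is the difference of two vectors in the tail of one codebook.*
4. *If $\mathcal K$ is the hull of a codebook of size $k$, then every $y\in G\cap\mathcal K$ satisfies $\|y\|\le60\sqrt{k/D}$.*

*Proof.* Apply a uniformly random rotation of $\mathbb R^D$ to any configuration of the required dimensions. The Gaussian width of a set $X$ is $\mathrm w(X)=\mathbb E\sup_{x\in X}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian.

Gordon's theorem [17] states that, for a closed set $X$ of unit vectors and an $m\times D$ standard Gaussian matrix $M$,
$$\min_{x\in X}\|Mx\|\ge\sqrt{m-1}-\mathrm w(X)-\tau$$
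with probability at least $1-e^{-\tau^2/2}$. For $m\le D$ we also have $\|M\|\le3\sqrt D$ with probability at least $1-e^{-D/2}$. Take $\tau=\sqrt D/20$ and pass to the row space of $M$. For large $D$ this gives:

$(*)$ If $\mathrm w(X)\le\sqrt D/20$ and $Y$ is a uniformly random subspace of dimension at least $D/16$, then with probability at least $1-2e^{-D/800}$ every $x\in X$ has a projection onto $Y$ of norm at least $1/30$.

The space $G^\perp$ has dimension at least $D/16$. So do the ranges of $\Pi_\pm$, since each contains $\lfloor s/3+1/2\rfloor\ge s/4$ of the spaces $F_\ell$, and $n\ge D/(4s)$.

Let $X_0$ be the set of unit vectors with $\|x\|_1\le\sqrt D/200$. From $\langle\gamma,x\rangle\le4\|x\|_1+\|(|\gamma|-4)_+\|$ and $\mathbb E(|\gamma_1|-4)_+^2\le e^{-8}$, we get $\mathrm w(X_0)\le\sqrt D/20$. Applying $(*)$ with $Y=G^\perp$ shows that $X_0$ misses $G$, which is property 1. Unit vectors with at most $2c_0d$ nonzero entries lie in $X_0$, so $(*)$ also gives the first case of property 3.

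By Gaussian concentration, the unit vectors in a union of at most $e^k$ subspaces of dimension at most $k$ have width at most $\sqrt k+\sqrt{2k}\le3\sqrt k$. Differences of two vectors from such a union lie in a union of the same type with parameter $2k$. Since $3\sqrt{2c_0d}\le\sqrt D/20$, the second case of property 3 follows. Likewise, the unit vectors in $\frac1{60}\sqrt{D/k}\,\mathcal K$ have width at most $\sqrt D/20$, so they miss $G$. This is property 4, because $\mathcal K$ is convex and contains zero.

Finally, $\Pr\big(\|\Pi_\ell e_i\|^2<n/(2D)\big)\le e^{-n/11}$ by [18, Lemma 2.2], which gives property 2. The total failure probability is at most $6(1+e^{c_0d})e^{-D/800}+Ds\,e^{-n/11}$, and this is less than one for large $C$. □

Let $A$ be the $s\times s$ tridiagonal matrix with diagonal entries $1/2$ and neighboring entries $-1/4$. Set $\theta=\rho/(2\sqrt d)$, and define an isometry $U:\mathbb R^s\to\mathbb R^d$ by $Uu=(\sqrt{1-\theta^2}\,u,\ \theta Ju)$. The hard problem is
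$$H=UAU^\top+\sum_{\ell=1}^s\frac{1+\chi_\ell}2\,\Pi_\ell,\qquad b=\frac{Ue_1}{4\sqrt s}.\tag{1}$$
The summands of $H$ act on orthogonal subspaces, so $0\preceq H\preceq I$. A minimizer is $w^*=Uu^*$, where
$$u^*_\ell=\frac1{\sqrt s}\Big(1-\frac\ell{s+1}\Big),\qquad\|w^*\|\le1 .$$

## 4 Theoretical limits on sparsity

Fix a weight $\omega\ge1$, to be chosen later. For a square-integrable random vector $z$, let $u(z)=U^\top\mathbb Ez$, and define two seminorms by
$$\mathcal S(z)^2=\sum_{\ell=1}^s\omega^{2\ell}u_\ell(z)^2,\qquad \mathcal N(z)^2=\theta^2\|u(z)\|^2+\mathbb E\|\Pi z\|^2.$$
The first rewards progress along the tridiagonal chain. The second measures the part of $z$ that makes gradients expensive to send.

Put $B=2H-I$, and let $T_j$ be the Chebyshev polynomial of degree $j$. The matrix $B$ has spectrum in $[-1,1]$, commutes with $\Pi$, and satisfies $u(Bz)=(2A-I)u(z)$. The matrix $2A-I$ is minus the average of the two coordinate shifts. Since $|T_j|\le1$ on $[-1,1]$, we obtain
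$$\mathcal S(Bz)\le\omega\,\mathcal S(z),\qquad \mathcal N(T_j(B)z)\le\mathcal N(z)\quad(j\ge0).\tag{2}$$

We first show that a light message carries a large amount of new noise, which low-degree polynomials cannot filter out.

**Lemma 4.** *Let message $t$ be light. Let $1\le r<s$ under (A), and $r=1$ under (B) or (C). If $q(x)=a\,xT_{r-1}(x)+q_0(x)$ with $\deg q_0<r$, then*
$$\mathbb E\|\Pi q(B)\xi_t\|^2\ge c_1a^2\,\frac d{k_t}\,\mathcal N(g_t)^2,\qquad c_1=c_0/3600.$$

*Proof.* We drop the index $t$. The vector $g$ lies in the range of $H$. Hence $g_{\rm tail}=\theta JU^\top g+\Pi g$ belongs to $G$, and Jensen's inequality gives
$$\mathbb E\|g_{\rm tail}\|^2=\theta^2\,\mathbb E\|U^\top g\|^2+\mathbb E\|\Pi g\|^2\ge\mathcal N(g)^2.\tag{3}$$

*The amount of noise.* We claim that
$$\mathbb E\big[\|\xi_{\rm tail}\|^2\mid\mathcal F_{t-1}\big]\ge c_0\,\frac dk\,\|g_{\rm tail}\|^2.\tag{4}$$
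In proving (4), all probabilities and expectations are conditional on $\mathcal F_{t-1}$.

Under (A) or (B), let $\pi_i=\Pr(m_i\ne0)$, so that $\sum_i\pi_i\le k$. By Cauchy–Schwarz, $\operatorname{Var}(m_i)\ge(g_i-h_i)^2(1/\pi_i-1)$; coordinates with $\pi_i=0$ have $g_i=h_i$ and can be ignored. Let $\Lambda$ be the set of tail coordinates with $h_i\neq0$ or $\pi_i>1/2$. Then $|\Lambda|\le c_0d+2k\le D/400^2$. With sums taken over tail coordinates, property 1 gives
$$\sum_{i\notin\Lambda}|g_i|\ge\Big(\frac{\sqrt D}{200}-\sqrt{|\Lambda|}\Big)\|g_{\rm tail}\|\ge\frac{\sqrt D}{400}\|g_{\rm tail}\|.$$
Therefore
$$\mathbb E\|\xi_{\rm tail}\|^2\ge\sum_{i\notin\Lambda}\frac{g_i^2}{2\pi_i}\ge\frac1{2k}\Big(\sum_{i\notin\Lambda}|g_i|\Big)^2\ge\frac{D\,\|g_{\rm tail}\|^2}{320000\,k},$$
which implies (4).

Under (C), the vector $g_{\rm tail}=\mathbb Em_{\rm tail}$ belongs to $(\mathbb E\|m_{\rm tail}\|)\,\mathcal K$. Property 4 gives $\mathbb E\|m_{\rm tail}\|^2\ge\frac D{3600k}\|g_{\rm tail}\|^2$. Subtracting $\|g_{\rm tail}\|^2$ and using $k\le c_0d$ proves (4).

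*The spectrum of the noise.* We have $\Pi q(B)=\sum_\ell q(\chi_\ell)\Pi_\ell$, and this matrix annihilates the head. We claim that
$$\mathbb E\|\Pi q(B)\xi\|^2\ge\frac{a^2}{3600}\,\mathbb E\|\xi_{\rm tail}\|^2.\tag{5}$$

Under (A), the coordinates of $\xi$ are uncorrelated, so property 2 gives
$$\mathbb E\|\Pi q(B)\xi\|^2=\sum_i\mathbb E\xi_i^2\sum_\ell q(\chi_\ell)^2\|\Pi_\ell e_i\|^2\ge\frac{\mathbb E\|\xi_{\rm tail}\|^2}{8s}\sum_\ell q(\chi_\ell)^2.$$
The polynomials $T_0,\dots,T_{s-1}$ are orthogonal for the uniform measure on the nodes $\chi_\ell$, and $T_r$ has squared norm $1/2$. The coefficient of $T_r$ in $q$ is $a$ if $r=1$ and $a/2$ otherwise. Thus $\frac1s\sum_\ell q(\chi_\ell)^2\ge a^2/8$, and (5) follows.

Under (B) or (C), we have $q(x)=ax+q_0$ with $q_0$ constant. So $|q|\ge|a|/2$ on one of the intervals $[1/2,1]$ and $[-1,-1/2]$. Let $m'$ be a conditionally independent copy of $m$. Property 3 applies to $(m-m')_{\rm tail}$, and gives
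$$\mathbb E\|\Pi q(B)\xi\|^2=\tfrac12\mathbb E\|\Pi q(B)(m-m')\|^2\ge\frac{a^2}{3600}\cdot\tfrac12\mathbb E\|(m-m')_{\rm tail}\|^2 .$$
This is (5). The lemma follows from (3), (4) and (5). □

Heavy messages may carry no noise. To handle them, we give the method one free multiplication by $H$ for each heavy message still to come, applied to everything it has received.

**Lemma 5.** *If a linear method sends $R<s/4$ heavy messages, then every $z\in V_T$ satisfies*
$$\mathcal S(z)\le\frac{\omega^{R+1}}\theta\exp\Big(\frac{2\omega^2K}{c_1d}\Big)\,\mathcal N(z).$$

*Proof.* Let $r_t$ be $R+1$ minus the number of heavy messages among the first $t$. Then $1\le r_t<s$, and $r_t=1$ under (B) and (C). Define spaces of random vectors by
$$W_0=\{q(B)b:\deg q\le R\},\qquad W_t=W_{t-1}+\{q(B)(g_t+\xi_t):\deg q\le r_t\},$$
where the polynomials are nonrandom. Elements of $W_t$ are $\mathcal F_t$-measurable.

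Since $g_j+\xi_j=m_j+h_j$ and $h_j\in V_{j-1}$, these vectors for $j\le t$ span $V_t$. In particular $V_t\subset W_t$. Since $g_t=Hx_t-\beta_tb$ with $x_t\in V_{t-1}$, and $r_j$ is nonincreasing, we also have
$$q(B)g_t\in W_{t-1}\quad\text{whenever }\deg q<r_{t-1}.\tag{6}$$

Let $\Gamma_t$ be the least constant such that $\mathcal S\le\Gamma_t\,\mathcal N$ on $W_t$. For $z\in W_0$, the vector $u(z)$ is supported on the first $R+1$ coordinates. Hence $\Gamma_0\le\omega^{R+1}/\theta$.

Because $\xi_t$ has conditional mean zero, every $\mathcal F_{t-1}$-measurable square-integrable $z$ satisfies
$$\mathcal S(z+q(B)\xi_t)=\mathcal S(z),\qquad \mathcal N(z+q(B)\xi_t)^2=\mathcal N(z)^2+\mathbb E\|\Pi q(B)\xi_t\|^2.\tag{7}$$

Suppose that message $t$ is heavy, so that $r_t=r_{t-1}-1$. By (6), every element of $W_t$ has the form $z+q(B)\xi_t$ with $z\in W_{t-1}$. Then (7) gives $\Gamma_t\le\Gamma_{t-1}$.

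Suppose that message $t$ is light, and let $r=r_t=r_{t-1}$. Put $\psi=T_{r-1}(B)g_t$. By (6) and (2), we have $\psi\in W_{t-1}$ and $\mathcal N(\psi)\le\mathcal N(g_t)$. Any polynomial of degree at most $r$ can be written as in Lemma 4. So by (6), every $y\in W_t$ has the form
$$y=z+aB\psi+q(B)\xi_t,\qquad z\in W_{t-1},$$
with $q$ and $a$ related as in that lemma. Set $X=\mathcal N(z+aB\psi)$ and $Y=(\mathbb E\|\Pi q(B)\xi_t\|^2)^{1/2}$. Then $\mathcal N(y)^2=X^2+Y^2$, and Lemma 4 gives $|a|\,\mathcal N(\psi)\le Y\sqrt{k_t/(c_1d)}$. Using (2), (7) and the triangle inequality,
$$\begin{aligned}
\mathcal S(y)&\le\mathcal S(z)+|a|\,\omega\,\mathcal S(\psi)\\
&\le\Gamma_{t-1}\big(\mathcal N(z)+|a|\,\omega\,\mathcal N(\psi)\big)\\
&\le\Gamma_{t-1}\big(X+(1+\omega)|a|\,\mathcal N(\psi)\big)\\
&\le\Gamma_{t-1}\Big(1+\frac{4\omega^2k_t}{c_1d}\Big)^{1/2}\mathcal N(y).
\end{aligned}$$
The last step is Cauchy–Schwarz. Hence $\Gamma_t\le\Gamma_{t-1}\exp\big(2\omega^2k_t/(c_1d)\big)$, and multiplying over $t$ completes the proof. □

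**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge2$ be even, $\rho\in(0,1]$ and $d\ge Cs\log d$. Fix a library as in (C), possibly empty. Then the $1$-smooth convex quadratic (1) has a minimizer $w^*$ of norm at most one, and:*

1. *Every gradient at a point of $U\mathbb R^s$ is $(\rho,s)$-approximately sparse. Every method that starts at zero and stays in the span of its exact gradients remains in $U\mathbb R^s$.*
2. *Every linear method that uses (A), (B) or (C) and achieves $\mathbb Ef(\hat w)-f(w^*)\le1/(800s^2)$ has cost*
$$K\ge c\,sd\,(\rho^2/d)^{4/s}.$$

*In particular, $K\ge ce^{-4}sd$ when $s\ge\log(d/\rho^2)$.*

*Proof.* The subspace $U\mathbb R^s$ contains $b$ and is invariant under $H$, so it contains the gradient at each of its points. For any $u$,
$$\|(Uu)_{\rm tail}\|_1\le\theta\sqrt d\,\|u\|=\tfrac\rho2\|u\|\le\rho\,\|(Uu)_{\rm head}\|_1.$$
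This proves the first claim.

For the second claim, let $R$ be the number of heavy messages. If $R\ge s/4$, then $K\ge c_0sd/4$ and we are done. So assume $R<s/4$.

The least eigenvalue of $A$ is $\sin^2\frac\pi{2(s+1)}$, and $\min_\ell\frac{1+\chi_\ell}2=\sin^2\frac\pi{4s}$. Both are at least $1/(4s^2)$. Since $f(w)-f(w^*)=\frac12(w-w^*)^\top H(w-w^*)$, Jensen's inequality gives
$$\|u(\hat w)-u^*\|^2+\mathbb E\|\Pi\hat w\|^2\le8s^2\big(\mathbb Ef(\hat w)-f(w^*)\big)\le\frac1{100}.$$
As $\theta\le1/2$ and $\|u^*\|\le1$, it follows that $\mathcal N(\hat w)\le1$. On the other hand,
$$\sum_{\ell>s/2}(u_\ell^*)^2=\frac{s+2}{24(s+1)}\ge\frac1{25}.$$
The last $s/2$ coordinates of $u(\hat w)$ therefore have norm at least $1/10$, so $\mathcal S(\hat w)\ge\omega^{s/2+1}/10$. Lemma 5 now yields
$$\omega^{s/4}\le\frac{10}\theta\exp\Big(\frac{2\omega^2K}{c_1d}\Big).$$
Choose $\omega=e\,(10/\theta)^{4/s}$. Then $K\ge c_1sd/(8\omega^2)$, and $\omega^2\le20^4e^2(d/\rho^2)^{4/s}$. □

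**Remark 1.** *Theorem 6 does not contradict Lemma 3 of [1], which assumes approximate sparsity of the vector actually being sparsified. Applying that lemma to the gradients of an exact accelerated run would predict a total cost of $O(s^2)$. For $s\ge\log(d/\rho^2)$ the true cost is $\Omega(sd)$. Sparsity measured on an uncompressed run therefore cannot by itself certify a saving.*

**Remark 2.** *DIANA [19] and error feedback [20] subtract earlier messages before compressing. Suppose they are run with fixed coefficients and unbiased sparsifiers that always send at most $k_t$ coordinates. If $K\le c_0d$, then every shift has at most $c_0d$ nonzero entries, and case (B) applies. These methods therefore need $K\ge\min\{c_0d,\ c\,sd(\rho^2/d)^{4/s}\}$.*

## 5 Comparisons on convex problems

We now compare the lower bound with what can be achieved. Write $\delta=1/(800s^2)$.

### 5.1 Upper bounds on the hard problem

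*Dense messages.* Nesterov's method has error $O(1/T^2)$ after $T$ gradients [15]. It is a linear method of type (A) with $k_t=d$, so it costs $O(sd)$. For $s\ge\log(d/\rho^2)$, the optimal cost under (A) is therefore
$$\Theta(sd)=\Theta(d/\sqrt\delta).$$

*Fixed accuracy.* For fixed $s$ and $\rho$, Theorem 6 gives $K=\Omega(d^{1-4/s})$ as $d\to\infty$. A loss of order $1/s$ in the exponent is necessary. Choose $T=O(s)$ so that Nesterov's method has error at most $\delta/2$, and sparsify with $p_i=\min(1,k|g_i|/\|g\|_1)$, where $k\le d$. This rule has variance at most $\|g\|_1^2/k$.

Let $v_t=\sum_{j\le t}\mathbb E\|\xi_j\|^2$, and let $C_s$ denote constants depending only on $s$. Each gradient is its exact counterpart plus fixed polynomials in $H$ applied to earlier noise. The exact gradient has $\ell_1$ norm at most $C_s$, so
$$v_t\le v_{t-1}+C_s(1+d\,v_{t-1})/k.$$
Hence $v_T\le C_s(d/k)^{T-1}/k$. The noise adds at most $C_sv_T$ to the expected error, so $k=C_sd^{1-1/T}$ suffices.

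*Biased messages.* We have $\|w^*\|_1\le2\sqrt s$. The Frank–Wolfe method on the $\ell_1$ ball of this radius sends only the position and sign of the largest gradient entry, and it updates with fixed coefficients. Its error after $T$ steps is $O(s/T)$ [21]. It therefore reaches error $\delta$ with $O(s^3)$ coordinates in every dimension, so unbiasedness cannot be dropped from Theorem 6.

### 5.2 Gradients that are sparse everywhere

One can exclude our example by assuming approximate sparsity at every point. For a single objective, that assumption makes data-dependent probabilities nearly unnecessary. The proof uses the Gaussian and minimax argument familiar from the little Grothendieck theorem. Beretta et al. [22, Section 4] use a similar argument to extract a common support from a subspace of spiky vectors.

**Proposition 7.** *Let $f$ be a convex quadratic that is bounded below, and suppose that all its gradients are $(\rho,s)$-approximately sparse. Then there is a fixed $p\in[0,1]^d$ with $\sum_ip_i\le2(1+\rho)s$ such that every gradient $g$ satisfies*
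$$\sum_{i:\,g_i\ne0}g_i^2(1/p_i-1)\le2\rho\|g\|^2.$$

*Proof.* The gradients form the subspace $E=\operatorname{range}(H)$. We may assume that $E\ne\{0\}$ and $d>2s$. Let $\Sigma$ be a covariance matrix of trace one with range in $E$. Order the coordinates so that $\sigma_i=\sqrt{\Sigma_{ii}}$ is nonincreasing, and put $\tau=\sigma_{2s}$. By Definition 1, every $g\in E$ satisfies
$$\sum_i\min(|g_i|,\tau)\le s\tau+\rho\sqrt s\,\|g\|.$$
Average over $g\sim N(0,\Sigma)$. A standard Gaussian $Z$ has $\mathbb E\min(|Z|,1)\ge1/2$, so
$$\frac12\Big(2s\tau+\sum_{i>2s}\sigma_i\Big)\le s\tau+\rho\sqrt s,\qquad\text{that is,}\qquad\sum_{i>2s}\sigma_i\le2\rho\sqrt s.$$
Take $p_i=1$ for $i\le2s$, and $p_i=\sqrt s\,\sigma_i\le1$ otherwise. Then $\sum_ip_i\le2(1+\rho)s$, and for every $\alpha>0$,
$$\sum_i\Sigma_{ii}\Big(\frac1{p_i+\alpha}-1\Big)\le2\rho.$$
The left side is continuous, linear in $\Sigma$ and convex in $p$, and both variables range over compact convex sets. By the minimax theorem, one vector $p^\alpha$ within the budget works for all $\Sigma$. Take a limit point of $p^\alpha$ as $\alpha\to0$, and substitute $\Sigma=gg^\top/\|g\|^2$. □

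For a finite sum, this proposition gives one probability vector per training example. Inspecting the gradient can still be useful when different examples have different dominant coordinates.

## 6 Conclusions

Approximate sparsity along all exact first-order trajectories does not guarantee that unbiased sparsification saves communication. For $\log(d/\rho^2)\le s\le cd/\log d$, there are convex quadratics with this property on which no choice of sampling probabilities lets a linear method beat dense accelerated gradient descent by more than a constant factor.

The lower bound concerns expected error, with nonrandom coefficients and budgets. It does not cover nonlinear updates such as ADAM, or general quantizers whose decoders use shared randomness. For methods that subtract a dense combination of earlier messages, we prove only the weaker bound of Remark 2. Whether they also need $\Omega(sd)$ coordinates remains open.
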